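\documentclass[10pt,twocolumn]{autart}
\usepackage{amssymb,amsmath,algorithm,algpseudocode,cite}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\Xf}{\mathbb{X}_{\mathrm f}}
\newcommand{\Xs}{\mathbb{X}_{\mathrm s}}
\newcommand{\I}[1]{\mathbb{I}_{[#1]}}
\newcommand{\fw}{f_{\mathrm w}}
\newcommand{\tb}{\overline{\theta}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\zr}{z_{\mathrm{ref}}}
\newcommand{\vr}{v_{\mathrm{ref}}}
\newcommand{\bvr}{\mathbf{v}_{\mathrm{ref}}}
\newcommand{\Ts}{T_{\mathrm s}}
\newcommand{\Tf}{T_{\mathrm f}}
\newcommand{\gs}{\gamma_{\mathrm s}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\begin{frontmatter}
\title{Robust adaptive MPC without a common control contraction metric}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study robust adaptive model predictive control (MPC) for constrained nonlinear continuous-time systems with an unknown constant parameter and bounded disturbances.
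The scheme of Sasfi, Zeilinger and K\"ohler needs one control contraction metric (CCM) for the whole parameter set, and its tube loses part of the contraction rate to Lipschitz constants.
We only require a CCM for each fixed parameter value.
The new tube dynamics contain no Lipschitz constants and are driven by the mismatch that remains after compensation through the input.
Given initial feasibility, standard terminal ingredients, and sufficiently fast and accurate state sampling, we prove recursive feasibility, constraint satisfaction, and an ultimate bound for the true state.
If the terminal ingredients admit stationary plans at no cost and the limiting tube is strictly admissible, this bound is that of a known parameter, up to terms that the design can make arbitrarily small. No excitation is needed.
Every problem that the earlier scheme solves with a positive constraint margin remains feasible.
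For underactuated input-affine systems with a common metric, the tube can be made minimal up to a horizon-independent factor and an arbitrarily small offset. The comparison is with all invariant tubes of geodesic balls, below the injectivity radius, that have the same center and input set.
\end{abstract}
\end{frontmatter}

\section{Introduction}
Tube-based model predictive control (MPC) keeps an uncertain system within its constraints by planning a set that contains all possible trajectories.
Robust adaptive MPC (RAMPC) also uses measurements to shrink this set.
Its guarantees, however, start from a problem that must be feasible before anything has been learned, which usually restricts them to small uncertainty~\cite{kohler26}.
This paper relaxes that restriction for nonlinear continuous-time systems by changing both the \textit{tube} and the \textit{adaptation}.

\subsubsection*{Tubes based on contraction metrics}
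Control contraction metrics (CCMs)~\cite{manchester} provide tracking controllers and invariant tubes for nonlinear systems~\cite{singh,zhao}.
Sasfi, Zeilinger and K\"ohler~\cite{sasfi} let the tube radius evolve along the prediction, update the parameter set as in~\cite{kohler21}, and optimize over the nominal parameter.
Their main result~\cite[Thm.~12]{sasfi} gives recursive feasibility, constraint satisfaction, and convergence of the nominal trajectory.
It has three limitations.
One metric and one feedback gain must serve all parameters.
The tube is driven by the entire model mismatch, and Lipschitz constants of this mismatch are subtracted from the contraction rate.
Finally, the setpoint that is approached may belong to a nominal parameter that the data have long ruled out.

The extension to Gaussian process models in~\cite{dubied} also uses a common metric and a reduced rate.
The discrete-time scheme in~\cite{dejong} avoids online geodesics and is input-to-state stable, with a rigid tube and no adaptation.
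Matched uncertainty can be compensated by an inner loop based on sliding modes~\cite{rubagotti} or fast adaptation~\cite{tao}, and min-max differential inequalities describe convex tubes without fixing a feedback law~\cite{villanueva}.

\subsubsection*{Large parametric uncertainty in adaptive MPC}
Parameter-dependent metrics are known from adaptive tracking control~\cite{gessow}, where their use in MPC is left to future work; see also~\cite[Rk.~4]{sasfi}.
For linear systems, \cite{dey} replaces the common gain by a compatibility condition between successive updates.
For nonlinear systems, \cite{buerger,srinivasan} build tubes from linearizations with error bounds, and~\cite{srinivasan} predicts future learning.
The certainty-equivalent scheme in~\cite{kohler26} tracks parameter-dependent setpoints. Its state constraints are soft, and for unstable systems it requires small uncertainty.

\subsubsection*{Contribution}
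Theorem~\ref{thm:main} and the accompanying results improve~\cite[Thm.~12]{sasfi} in three respects.
As there, we assume initial feasibility and terminal ingredients.
Continuous exact state feedback is replaced by sufficiently fast and accurate sampling, at the price of an arbitrarily small margin $\eps$.

First, a CCM is only needed for each fixed parameter value (Prop.~\ref{prop:frozen}), which is what~\cite{sasfi} requires when the parameter is known. The dynamics need not be affine in the input or the parameter.

Second, the tube contracts at the full rate of the metrics and is driven by the uncompensated mismatch.
Problems that are feasible with a margin in~\cite{sasfi} remain feasible (Prop.~\ref{prop:inclusion}), and uncertainty of any size is tolerated if strictly admissible inputs can cancel it along the plan (Prop.~\ref{prop:large}).
For underactuated input-affine systems with a common metric, we prove a lower bound with the same driving term. It holds for all invariant tubes of geodesic balls below the injectivity radius, even if the controller knows the uncertainty (Thm.~\ref{thm:lower}).

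Third, the nominal parameter converges and the true state satisfies an explicit ultimate bound.
If stationary plans are allowed and the limiting one is strictly admissible, the size of the parameter set drops out of this bound.

Several tools are borrowed.
The first variation of the Riemannian energy is standard for CCMs~\cite{manchester,singh}, and the constraint tightening and the shifted candidate solution come from~\cite{sasfi}.
Discarding controllers in a fixed order by a Lyapunov test goes back to switching adaptive control~\cite{fu,angeli}.
The sampled feedback is a form of extremal aiming~\cite{krasovskii,clarke}, and the last part of the main proof adapts an argument for artificial references~\cite{limon}.
We combine them so that a single scalar tube, planned in advance, stays valid through all later switches.

\subsubsection*{Outline}
Section~\ref{sec:prelim} states the problem, Section~\ref{sec:main} develops and analyzes the scheme, and Section~\ref{sec:ex} gives examples. Section~\ref{sec:concl} concludes.

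\subsubsection*{Notation}
We write $\I{a,b}$ for the integers from $a$ to $b$, $\langle A\rangle=A+A^\top$, and $\|x\|_M=\sqrt{x^\top Mx}$.
The symbol $\preceq$ denotes the semidefinite order, and $\mathbb{S}_n^+$ the positive definite $n\times n$ matrices.
Actual signals are written as $x(t)$, planned ones as $z_t$, or as $z_{\tau|k}$ if computed at time $t_k$ for time $t_k+\tau$.

\section{Preliminaries}\label{sec:prelim}
We specify the system (Sec.~\ref{sec:setup}) and then sketch the controller (Sec.~\ref{sec:approach}).

\subsection{Problem setup}\label{sec:setup}
The plant is
\begin{equation}\label{eq:sys}
\dot x=\fw(x,u,\theta,d):=f(x,u,\theta)+E(x)d,
\end{equation}
with $x(t)\in\R^n$, $x(0)=x_0$ and $u(t)\in\R^m$.
The unknown constant $\theta$ lies in a compact convex set $\Theta_0\subset\R^p$.
The unknown signal $d$ is measurable and takes values in a polytope $\D\ni0$ with vertices $d^l$, $l\in\I{1,n_\D}$.
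At all times, $(x(t),u(t))$ must lie in the compact set
\[
\Z=\{(x,u)\mid h_j(x,u)\le0,\ j\in\I{1,n_h}\}.
\]
The functions $f$, $E$, $h_j$ are continuously differentiable.
The desired setpoint $(\zr(\tb),\vr(\tb))\in\Z$ is continuous in $\tb\in\Theta_0$ and satisfies $f(\zr(\tb),\vr(\tb),\tb)=0$.
In~\cite{sasfi}, $\Theta_0$ is a polytope and $f=f_0(x)+B(x)u+G(x,u)\theta$ with $G$ affine in $u$.

An optimization problem is solved at the times $t_k=k\Ts$.
The input is updated with a shorter period $\Delta$, where $\Ts/\Delta$ is an integer.
At each multiple $t$ of $\Delta$, called a \emph{sampling instant}, we receive a measurement with
\begin{equation}\label{eq:noise}
\|\hat x(t)-x(t)\|\le\Delta^2 .
\end{equation}

\subsection{General RAMPC approach}\label{sec:approach}
We cover $\Theta_0$ by finitely many cells, each with its own metric.
The MPC plans one nominal trajectory $z$ and one tube scaling $\delta$, but a separate input for each cell and each vertex of $\D$.
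An inner loop works with the first cell that has not been discarded, and applies the input planned for the currently most harmful vertex.
If the distance to $z$ behaves worse than predicted, the cell is discarded.
Each such failure costs only $O(\Delta)$ and cannot recur for the same cell, so a small margin pays for all of them.

\section{Robust adaptive MPC framework}\label{sec:main}
We introduce the metrics (Sec.~\ref{sec:ccm}), the tube (Sec.~\ref{sec:tube}), the parameter update (Sec.~\ref{sec:update}), and the terminal ingredients (Sec.~\ref{sec:term}).
The main theorem follows (Sec.~\ref{sec:mpc}).
We then quantify the conservatism (Sec.~\ref{sec:cons}) and discuss the result (Sec.~\ref{sec:disc}).

\subsection{Control contraction metrics}\label{sec:ccm}
\begin{assum}\label{ass:ccm}
There are nonempty compact cells $\Theta^1,\dots,\Theta^J$ with union $\Theta_0$, smooth $M_i:\R^n\to\mathbb{S}_n^+$, continuous $K_i:\R^n\to\R^{m\times n}$, a rate $\rho>0$, and $\underline M,\overline M\in\mathbb{S}_n^+$ such that
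\begin{subequations}
\begin{align}
&\dot M_i+\langle M_iA_i\rangle\preceq-2\rho M_i\quad\text{on }\Z\times\Theta^i\times\D,\label{eq:ccm}\\
&\overline M\succeq M_1\succeq\dots\succeq M_J\succeq\underline M\quad\text{on }\R^n.\label{eq:order}
\end{align}
\end{subequations}
Here $A_i=\frac{\partial\fw}{\partial x}+\frac{\partial\fw}{\partial u}K_i$, and $\dot M_i$ is the derivative of $M_i$ in the direction $\fw$.
\end{assum}
The case $J=1$ is~\cite[Asm.~1]{sasfi}.\footnote{The bounds on the metric can be made global by changing it outside a neighborhood of the constraint set.}
In general, the assumption imposes no relation between different parameters.

\begin{prop}\label{prop:frozen}
Assumption~\ref{ass:ccm} can be satisfied if and only if, for every $\theta\in\Theta_0$, it can be satisfied with $J=1$ and $\{\theta\}$ in place of $\Theta_0$.
\end{prop}
\begin{pf}
Necessity is clear.
Conversely, $\Z\times\D$ is compact, so the metric and gain for $\theta$ satisfy~\eqref{eq:ccm} with half their rate on a closed ball around $\theta$.
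Finitely many of these balls cover $\Theta_0$. Intersect them with $\Theta_0$ and let $\rho$ be the smallest rate.
Inequality~\eqref{eq:ccm} is unaffected by a positive constant factor in $M_i$.
Since each metric is uniformly bounded above and below, scaling $M_2,\dots,M_J$ in turn gives~\eqref{eq:order}. \hfill$\square$
\end{pf}
A cell can always be subdivided, with the pieces inheriting its metric and gain.
We fix a point $\vartheta^i\in\Theta^i$ in each cell.

Let $V_i(x,z)$ be the Riemannian distance of $M_i$. By~\eqref{eq:order},
\begin{equation}\label{eq:Vorder}
\|x-z\|_{\underline M}\le V_J(x,z)\le\dots\le V_1(x,z)\le\|x-z\|_{\overline M}.
\end{equation}
The metrics are therefore complete.
By the Hopf--Rinow theorem~\cite{docarmo}, there is a minimizing geodesic $\gamma:[0,1]\to\R^n$ from $z$ to $x$, whose velocity $\gs$ has constant norm $\|\gs\|_{M_i(\gamma)}=V_i(x,z)$.
If there are several, any one may be used.
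With $\mu(s):=M_i(\gamma(s))\gs(s)$, the geodesic equation reads
\begin{equation}\label{eq:geo}
\frac{\mathrm d[\mu]_q}{\mathrm ds}=\frac12\gs^\top\frac{\partial M_i}{\partial[x]_q}\gs,\quad q\in\I{1,n},
\end{equation}
where $[\cdot]_q$ is the $q$-th component.
The CCM feedback is $\kappa_i(x,z,v):=\gamma^{\mathrm u}(1)$, with
\[
\gamma^{\mathrm u}(s):=v+\int_0^sK_i(\gamma(s'))\gs(s')\,\mathrm ds'.
\]
As in~\cite{sasfi}, constraints are tightened using
\[
c_{ij}:=\max_{(x,u)\in\Z}\Big\|\Big(\frac{\partial h_j}{\partial x}+\frac{\partial h_j}{\partial u}K_i(x)\Big)^{\!\top}\Big\|_{M_i(x)^{-1}}.
\]

\begin{prop}\label{prop:geo}
Let Assumption~\ref{ass:ccm} hold, fix $i,x,z,v$, and put $V=V_i(x,z)$.

(a) If $\bar s\in[0,1]$ and $h_j(z,v)+c_{ij}\bar sV<0$ for all $j$, then
$h_j(\gamma(s),\gamma^{\mathrm u}(s))\le h_j(z,v)+c_{ij}sV$ for all $j$ and $s\in[0,\bar s]$.

(b) If $(\gamma(s),\gamma^{\mathrm u}(s))\in\Z$ for all $s\in[0,1]$, then for all $\theta\in\Theta^i$, $d\in\D$ and $\zeta\in\R^n$,
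\begin{multline}\label{eq:key}
\mu(1)^\top\fw(x,\kappa_i(x,z,v),\theta,d)-\mu(0)^\top\zeta\\
\le-\rho V^2+V\|\fw(z,v,\theta,d)-\zeta\|_{M_i(z)}.
\end{multline}
\end{prop}
\begin{pf}
Part (a) is the argument of~\cite[Prop.~5]{sasfi}.
All $h_j$ are negative at $s=0$, and $\frac{\mathrm d}{\mathrm ds}h_j(\gamma,\gamma^{\mathrm u})\le c_{ij}V$ while the path is in $\Z$.
Hence there is no first $s\le\bar s$ at which some $h_j$ vanishes, and the bound follows.

For (b), let $F(s)=\fw(\gamma(s),\gamma^{\mathrm u}(s),\theta,d)$, so that $\mathrm dF/\mathrm ds=A_i\gs$. Equation~\eqref{eq:geo} gives
\begin{equation}\label{eq:identity}
\frac{\mathrm d}{\mathrm ds}\big(\mu^\top F\big)=\frac12\gs^\top\big(\dot M_i+\langle M_iA_i\rangle\big)\gs .
\end{equation}
By~\eqref{eq:ccm}, $\mu(1)^\top F(1)-\mu(0)^\top F(0)\le-\rho V^2$.
Adding $\mu(0)^\top(F(0)-\zeta)\le V\|F(0)-\zeta\|_{M_i(z)}$ yields~\eqref{eq:key}. \hfill$\square$
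\end{pf}
In~\cite{sasfi}, $\theta$ and $d$ are interpolated along the geodesic between their nominal and true values, which produces the Lipschitz constants $L_\D$ and $L_{\mathrm G,k}$.
Here they are held fixed, and the mismatch enters only at the endpoint $z$.
Moreover, $\zeta$ is arbitrary, so $v$ need not be the input that generates the nominal trajectory.

\subsection{Homothetic tube}\label{sec:tube}
The remaining parameters are stored as a tuple $S=(S^1,\dots,S^J)$ of compact sets $S^i\subseteq\Theta^i$, not all empty.
Inclusions between tuples are componentwise.
Let $\mathcal I(S)=\{i\mid S^i\ne\emptyset\}$. The smallest element of $\mathcal I(S)$ is the \emph{active} index.

The planned input $\bv=(v,(v^{i,l})_{i,l})$ consists of a nominal input $v$ and \emph{cell inputs} $v^{i,l}\in\R^m$.
The residual mismatch of cell $i\in\mathcal I(S)$ is
\begin{multline}\label{eq:w}
w_i(z,\bv,\tb,S):=\max_{l\in\I{1,n_\D}}\ \max_{\theta'\in S^i}\\
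\|\fw(z,v^{i,l},\theta',d^l)-f(z,v,\tb)\|_{M_i(z)}.
\end{multline}
If $f$ is affine in the parameter and $S^i$ is a polytope, only its vertices need to be checked.

Fix a margin $\eps\in(0,1]$.
A \emph{plan for $S$} consists of $\tb\in\Theta_0$, an input $\bv_t$ that is constant on each interval $[k\Ts,(k+1)\Ts)$, and trajectories $z_t$ and $\delta_t\ge0$ with
\begin{subequations}\label{eq:plan}
\begin{align}
&\dot z_t=f(z_t,v_t,\tb),\qquad(z_t,v_t)\in\Z,\label{eq:nom}\\
&\dot\delta_t=-\rho(\delta_t-3\eps)+\max_{i\in\mathcal I(S)}w_i(z_t,\bv_t,\tb,S),\label{eq:delta}\\
&h_j(z_t,v_t^{i,l})+c_{ij}\delta_t+\eps\le0\quad\forall i\in\mathcal I(S),\,j,\,l.\label{eq:tight}
\end{align}
\end{subequations}
We denote the right-hand side of~\eqref{eq:delta} by $f_\delta(\delta_t,z_t,\bv_t,\tb,S)$, and the value of~\eqref{eq:w} along a plan by $w_{i,t}$.
Define
\[
W_i(x,z):=\sqrt{V_i(x,z)^2+\eps^2},\qquad b_i:=\eps(J-i)/J.
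\]
The number $b_i$ is the reserve for future switches.
The inner loop will maintain
\begin{equation}\label{eq:inv}
W_i(\hat x(t),z_t)+b_i\le\delta_t
\end{equation}
for the active index $i$. By~\eqref{eq:Vorder}, this inequality is preserved when $i$ increases.

At a sampling instant $t$, the inner loop computes a minimizing $M_i$-geodesic from $z_t$ to $\hat x(t)$ and applies on $[t,t+\Delta)$ the constant input
\begin{equation}\label{eq:feedback}
\begin{split}
u&=\kappa_i(\hat x(t),z_t,v_t^{i,l}),\\
l&\in\arg\max_{l'}\ \mu(1)^\top E(\hat x(t))d^{l'}.
\end{split}
\end{equation}

\subsection{Parameter update by falsification}\label{sec:update}
At time $t+\Delta$, the inner loop tests whether
\begin{equation}\label{eq:test}
W_i(\hat x(t+\Delta),z_{t+\Delta})\le\Psi,
\end{equation}
where
\begin{multline*}
\Psi:=e^{-\rho\Delta}W_i(\hat x(t),z_t)\\
+\int_0^\Delta e^{-\rho(\Delta-\tau)}(w_{i,t+\tau}+2\rho\eps)\,\mathrm d\tau.
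\end{multline*}
If the test fails, $S^i$ is replaced by $\emptyset$ and the next remaining cell becomes active.
The current plan is kept.

\begin{lem}\label{lem:step}
Let Assumption~\ref{ass:ccm} hold.
There is a constant $C_0\ge\max\{1,\|\overline M\|^{1/2}\}$, independent of $\eps$, $\Delta$, $S$ and the plan, with the following property.
Suppose that
\begin{equation}\label{eq:Delta}
\Delta\le\eps\min\{\eps,1/J\}/C_0,
\end{equation}
that a plan for $S$ satisfies~\eqref{eq:inv} at a sampling instant $t$ for some $i\in\mathcal I(S)$, and that~\eqref{eq:feedback} is applied. Then:

(a) for all $t'\in[t,t+\Delta]$, we have $(x(t'),u)\in\Z$ and $V_i(x(t'),z_{t'})\le V_i(\hat x(t),z_t)+\eps$;

(b) if $\theta\in S^i$, the test~\eqref{eq:test} is passed;

(c) in any case, $W_i(\hat x(t+\Delta),z_{t+\Delta})\le\Psi+\eps/J$.
\end{lem}
The proof is in the appendix.
Note that~\eqref{eq:noise} and~\eqref{eq:Delta} give $V_i(\hat x,x)\le\eps$, and hence
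\begin{equation}\label{eq:init}
W_i(\hat x(t),z)+b_i\le V_i(x(t),z)+3\eps\quad\forall z\in\R^n.
\end{equation}

\begin{thm}\label{thm:tube}
Let Assumption~\ref{ass:ccm} and~\eqref{eq:Delta} hold.
Consider a plan for $S$ on $[0,\Ts]$ with $\theta\in\bigcup_iS^i$, and suppose that~\eqref{eq:inv} holds at $t=0$ for the active index.
Under the inner loop~\eqref{eq:feedback}--\eqref{eq:test}, no set $S^i$ containing $\theta$ is discarded, \eqref{eq:inv} holds at every sampling instant in $[0,\Ts]$ for the index that is active after the test, and $(x(t),u(t))\in\Z$ on $[0,\Ts)$.
\end{thm}
\begin{pf}
We use induction over the sampling instants. Let~\eqref{eq:inv} hold at $t$.
Lemma~\ref{lem:step}(a) gives constraint satisfaction until $t+\Delta$.
Since $b_i\le\eps$, Equation~\eqref{eq:delta} implies
$\dot\delta\ge-\rho(\delta-b_i)+w_i+2\rho\eps$.
Integrating and using~\eqref{eq:inv}, we obtain
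\[
\Psi+b_i\le\delta_{t+\Delta}.
\]
If the test is passed, \eqref{eq:inv} follows at $t+\Delta$.
If it fails, then $\theta\notin S^i$ by Lemma~\ref{lem:step}(b), so a next active index $i'>i$ exists.
We have $W_{i'}\le W_i$ and $b_{i'}\le b_i-\eps/J$. Lemma~\ref{lem:step}(c) thus gives
$W_{i'}(\hat x(t+\Delta),z_{t+\Delta})+b_{i'}\le\Psi+b_i\le\delta_{t+\Delta}$. \hfill$\square$
\end{pf}
We start from $S_0=(\Theta^1,\dots,\Theta^J)$.
At each $t_k$, $k\ge1$, the remaining sets may also be intersected with any compact set known to contain $\theta$, such as the set-membership estimate in~\cite[Eq.~(14)]{sasfi}.
This step is optional, so no measurement of $\dot x$ is required.
The resulting tuple is denoted by $S_k$, and its active index by $i_k$.

\subsection{Terminal set constraint}\label{sec:term}
Choose continuous references $\vr^{i,l}(\tb)$ for the cell inputs, for instance $\vr^{i,l}=\vr$, and stack them with $\vr$ into $\bvr$.
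With positive definite $Q$ and $\mathbf R$, the stage cost is
\[
\ell(z,\bv,\tb)=\|z-\zr(\tb)\|_Q^2+\|\bv-\bvr(\tb)\|_{\mathbf R}^2.
\]
The next assumption is~\cite[Asm.~10]{sasfi}, written for the plans~\eqref{eq:plan}.

\begin{assum}\label{ass:term}
There are a set $\Xf$ of tuples $(z,\delta,\tb,S)$, an input $\mathbf k_{\mathrm f}(z,\tb)$, and a cost $\ell_{\mathrm f}(z,\tb)\ge0$ with the following properties.
For $(z,\delta,\tb,S)\in\Xf$, the constant input $\bv=\mathbf k_{\mathrm f}(z,\tb)$ generates from $(z_0,\delta_0)=(z,\delta)$ a plan for $S$ on $[0,\Ts]$ with $(z_{\Ts},\delta_{\Ts},\tb,S)\in\Xf$ and
\begin{equation}\label{eq:clf}
\int_0^{\Ts}\ell(z_\tau,\bv,\tb)\,\mathrm d\tau\le\ell_{\mathrm f}(z_0,\tb)-\ell_{\mathrm f}(z_{\Ts},\tb).
\end{equation}
Moreover, $(z,\delta',\tb,S')\in\Xf$ for all $\delta'\in[0,\delta]$, $S'\subseteq S$.
\end{assum}

\begin{prop}\label{prop:term}
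Let $\Xs$ consist of all $(\zr(\tb),\delta,\tb,S)$ with $\delta\ge0$ for which some $\bar\delta\ge\delta$ satisfies
\[
f_\delta(\bar\delta,\zr(\tb),\bvr(\tb),\tb,S)\le0
\]
and~\eqref{eq:tight} holds at $(\zr(\tb),\bvr(\tb),\bar\delta)$.
Then $\Xf=\Xs$, $\mathbf k_{\mathrm f}=\bvr$, $\ell_{\mathrm f}=0$ satisfy Assumption~\ref{ass:term}.
\end{prop}
\begin{pf}
The nominal state stays at $\zr(\tb)$ at zero cost.
The interval $[0,\bar\delta]$ is invariant under~\eqref{eq:delta}, so~\eqref{eq:tight} holds throughout.
Shrinking $S$ does not increase $f_\delta$ and adds no constraint. \hfill$\square$
\end{pf}

\subsection{RAMPC framework and theoretical analysis}\label{sec:mpc}
Fix a horizon $\Tf=N\Ts$ with an integer $N\ge1$, a weight $\lambda>0$, and any $\tb_{-1}\in\Theta_0$. At time $t_k$ we solve
\begin{subequations}\label{eq:mpc}
\begin{align}
\min_{z,\bv,\delta,\tb}\ &\int_0^{\Tf}\ell(z_\tau,\bv_\tau,\tb)\,\mathrm d\tau+\ell_{\mathrm f}(z_{\Tf},\tb)\nonumber\\
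&+2\lambda\|\tb-\vartheta^{i_k}\|+\lambda\|\tb-\tb_{k-1}\|\label{eq:cost}\\
\text{s.t. }\ &(z,\bv,\delta,\tb)\text{ is a plan for $S_k$ on }[0,\Tf],\\
&W_{i_k}(\hat x(t_k),z_0)+b_{i_k}\le\delta_0,\label{eq:mpcinit}\\
&(z_{\Tf},\delta_{\Tf},\tb,S_k)\in\Xf.\label{eq:mpcterm}
\end{align}
\end{subequations}
The first parameter penalty draws $\tb$ towards the active cell, and the second makes it converge.
As in~\cite{sasfi}, we assume that the minimum is attained whenever the problem is feasible. Uniqueness is not needed.
The selected minimizer is denoted by $z_{\cdot|k},\bv_{\cdot|k},\delta_{\cdot|k},\tb_k$.

\begin{algorithm}[H]
\caption{Offline design}
\begin{algorithmic}[1]
\State Find cells, metrics and gains (Asm.~\ref{ass:ccm}), and the $c_{ij}$.
\State Choose $\eps,\lambda,\Ts,N$, and $\Delta$ according to~\eqref{eq:Delta}.
\State Choose $\bvr$ and terminal ingredients (Asm.~\ref{ass:term}).
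\end{algorithmic}
\end{algorithm}
\begin{algorithm}[H]
\caption{Online operation}\label{alg:online}
\begin{algorithmic}
\For{$k=0,1,2,\dots$}
\State Form $S_k$ and solve Problem~\eqref{eq:mpc}.
\For{$t=t_k,t_k+\Delta,\dots,t_{k+1}-\Delta$}
\State Apply~\eqref{eq:feedback} on $[t,t+\Delta)$.
\State Discard the active cell if~\eqref{eq:test} fails.
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

Let $L_\theta$ be a Lipschitz constant of $f$ with respect to $\theta$ on $\Z\times\Theta_0$, with values measured in $\|\cdot\|_{\overline M}$.
The stationary mismatch of the system with known parameter $\vartheta^i$ is
\[
w_i^0:=\max_l\big\|\fw(\zr(\vartheta^i),\vr^{i,l}(\vartheta^i),\vartheta^i,d^l)\big\|_{M_i(\zr(\vartheta^i))}.
\]

\begin{thm}\label{thm:main}
Suppose that Assumptions~\ref{ass:ccm} and~\ref{ass:term} and Condition~\eqref{eq:Delta} hold, and that Problem~\eqref{eq:mpc} is feasible for $k=0$.
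For every $\theta\in\Theta_0$, every disturbance in $\D$, and all measurements satisfying~\eqref{eq:noise}, Algorithm~\ref{alg:online} has the following properties.

(i) Problem~\eqref{eq:mpc} is feasible for all $k$, and $(x(t),u(t))\in\Z$ for all $t\ge0$.

(ii) After at most $J-1$ changes, the active index keeps a final value $i^*$.
The sequence $\tb_k$ has a limit $\tb_\infty$, and $(z_{\tau|k},\bv_{\tau|k})$ converges to $(z_\infty,\bv_\infty):=(\zr(\tb_\infty),\bvr(\tb_\infty))$ uniformly in $\tau\in[0,\Ts)$.

(iii) With $S_\infty=\bigcap_kS_k$ and $w_i^\infty=w_i(z_\infty,\bv_\infty,\tb_\infty,S_\infty)$,
\begin{equation}\label{eq:ub}
\limsup_{t\to\infty}V_{i^*}(x(t),z_\infty)\le w_{i^*}^\infty/\rho+3\eps.
\end{equation}

(iv) Suppose also that $\Xs\subseteq\Xf$, that $\ell_{\mathrm f}(\zr(\tb),\tb)=0$ for all $\tb$, and that $\delta_\infty:=3\eps+\max_{i\in\mathcal I(S_\infty)}w_i^\infty/\rho$ satisfies
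\begin{equation}\label{eq:strict}
h_j(z_\infty,v_\infty^{i,l})+c_{ij}\delta_\infty+\eps<0\quad\forall i\in\mathcal I(S_\infty),\,j,\,l.
\end{equation}
Then $\tb_\infty=\vartheta^{i^*}$, and
\begin{multline}\label{eq:ub2}
\limsup_{t\to\infty}V_{i^*}(x(t),\zr(\vartheta^{i^*}))\\
\le\big(w_{i^*}^0+L_\theta\operatorname{diam}\Theta^{i^*}\big)/\rho+3\eps.
\end{multline}
\end{thm}
\begin{pf}
\textbf{Part I:}
Suppose that the problem is feasible at $t_k$ and that $\theta\in\bigcup_iS_k^i$.
By~\eqref{eq:mpcinit}, Theorem~\ref{thm:tube} applies.
Thus the constraints hold on $[t_k,t_{k+1})$, we have $\theta\in\bigcup_iS_{k+1}^i$, and
\begin{equation}\label{eq:handover}
W_{i_{k+1}}(\hat x(t_{k+1}),z_{\Ts|k})+b_{i_{k+1}}\le\delta_{\Ts|k}.
\end{equation}
Here we used that the optional intersection can only increase the active index.

Extend the optimal plan to $[0,\Tf+\Ts]$ by Assumption~\ref{ass:term}.
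At $t_{k+1}$, take the candidate $\tb=\tb_k$, $z_\tau=z_{\tau+\Ts|k}$, $\bv_\tau=\bv_{\tau+\Ts|k}$, and let $\delta$ solve~\eqref{eq:delta} for $S_{k+1}$ with $\delta_0=\delta_{\Ts|k}$.
Since $S_{k+1}\subseteq S_k$, the forcing term of this linear equation has not increased, so $0\le\delta_\tau\le\delta_{\tau+\Ts|k}$.
This gives~\eqref{eq:tight} and, by the monotonicity of $\Xf$, also~\eqref{eq:mpcterm}.
Condition~\eqref{eq:mpcinit} is~\eqref{eq:handover}. Induction proves (i).

\textbf{Part II:}
The set of remaining indices only shrinks and never becomes empty.
Hence it is constant from some time $t_{k_0}$ on. From then on, $i^*$ is active and every test is passed.
Let $\mathcal J_k\ge0$ be the optimal cost at $t_k$ without the last term of~\eqref{eq:cost}.
For $k\ge k_0$, the candidate of Part~I and~\eqref{eq:clf} give
\begin{multline*}
\mathcal J_{k+1}+\lambda\|\tb_{k+1}-\tb_k\|\\
\le\mathcal J_k-\int_0^{\Ts}\ell(z_{\tau|k},\bv_{\tau|k},\tb_k)\,\mathrm d\tau.
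\end{multline*}
Summation shows that $\tb_k$ converges and that the integrals tend to zero.
On $[0,\Ts)$, the input $\bv_{\cdot|k}$ is constant, and $z_{\cdot|k}$ is Lipschitz uniformly in $k$ by~\eqref{eq:nom}.
The integrands therefore tend to zero uniformly.
Continuity of the references proves (ii).

\textbf{Part III:}
Nested nonempty compact sets converge to their intersection in the Hausdorff distance.
Hence $\mathcal I(S_\infty)=\mathcal I(S_{k_0})$, and Part~II implies that $w_{i^*}(z_{\tau|k},\bv_{\tau|k},\tb_k,S_k)\to w_{i^*}^\infty$ uniformly on $[0,\Ts)$.
Put
\[
a_k=W_{i^*}(\hat x(t_k),z_{0|k}),\qquad\bar a=w_{i^*}^\infty/\rho+2\eps.
\]
Chaining the tests~\eqref{eq:test} yields, for $\tau\in\{0,\Delta,\dots,\Ts\}$ and $k\to\infty$,
\begin{multline}\label{eq:chain}
W_{i^*}(\hat x(t_k+\tau),z_{\tau|k})\\
\le e^{-\rho\tau}a_k+(1-e^{-\rho\tau})\bar a+o(1).
\end{multline}
Both $z_{\Ts|k}$ and $z_{0|k+1}$ tend to $z_\infty$, and $W_{i^*}$ is Lipschitz by~\eqref{eq:Vorder}.
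Thus $a_{k+1}-\bar a\le e^{-\rho\Ts}(a_k-\bar a)+o(1)$, and so
\begin{equation}\label{eq:ak}
\limsup_{k\to\infty}a_k\le\bar a.
\end{equation}
Now~\eqref{eq:chain}, Lemma~\ref{lem:step}(a) and $V_{i^*}\le W_{i^*}$ give~\eqref{eq:ub}.

\textbf{Part IV:}
Suppose that $D:=\|\tb_\infty-\vartheta^{i^*}\|>0$.
Choose $\delta'>\delta_\infty$ such that~\eqref{eq:strict} still holds with $\delta'$.
Then $f_\delta(\delta',z_\infty,\bv_\infty,\tb_\infty,S_\infty)<0$ and $\bar a+b_{i^*}\le\delta_\infty<\delta'$.
Let $\theta'=(1-s)\tb_\infty+s\vartheta^{i^*}\in\Theta_0$.
By continuity and~\eqref{eq:ak}, we can fix $s\in(0,1)$ so small that, for all large $k$,
\begin{align*}
&f_\delta(\delta',\zr(\theta'),\bvr(\theta'),\theta',S_k)<0,\\
&W_{i^*}(\hat x(t_k),\zr(\theta'))+b_{i^*}<\delta',
\end{align*}
and~\eqref{eq:tight} holds at $(\zr(\theta'),\bvr(\theta'),\delta')$.
The plan with $\tb=\theta'$, $z\equiv\zr(\theta')$, $\bv\equiv\bvr(\theta')$ and $\delta_0=\delta'$ then has $\delta_\tau\le\delta'$ and ends in $\Xs$, so it is feasible.
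Its cost is
\[
2\lambda(1-s)D+\lambda\|\theta'-\tb_{k-1}\|\to\lambda(2-s)D.
\]
But the optimal cost is at least $2\lambda\|\tb_k-\vartheta^{i^*}\|\to2\lambda D$, a contradiction.
Hence $\tb_\infty=\vartheta^{i^*}$.
Finally, $(z_\infty,v_\infty^{i^*,l})\in\Z$ by~\eqref{eq:strict}, so $w_{i^*}^\infty\le w_{i^*}^0+L_\theta\operatorname{diam}\Theta^{i^*}$, and~\eqref{eq:ub2} follows from~\eqref{eq:ub}. \hfill$\square$
\end{pf}

\begin{rem}\label{rem:output}
Condition~\eqref{eq:strict} is guaranteed in advance if it holds with $S_0$ in place of $S_\infty$ and every $\tb\in\Theta_0$ in place of $\tb_\infty$.
The final cell need not contain $\theta$, since nothing excites the system.
This does not matter for output tracking: if $H\zr(\tb)=y^{\mathrm d}$ for a matrix $H$ and all $\tb$, then~\eqref{eq:ub2} and~\eqref{eq:Vorder} bound the true error $Hx(t)-y^{\mathrm d}$.
For $\D=\{0\}$ and $\vr^{i,l}=\vr$ we have $w_i^0=0$, so this error is ultimately $O(\eps+\max_i\operatorname{diam}\Theta^i)$.
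In~\cite{sasfi}, a stationary plan of zero cost remains optimal even after its nominal parameter has been falsified.
\end{rem}

\subsection{Conservatism of the tube}\label{sec:cons}
For a polytope $\Theta$, the tube dynamics in~\cite[Eq.~(13d)]{sasfi} are
\begin{multline}\label{eq:old}
\dot\delta=-(\rho-L_\D)\delta+\max_{\theta'\in\Theta,\,l}\Big(\sum_{k=1}^pL_{\mathrm G,k}|[\theta'-\tb]_k|\,\delta\\
+\|G(z,v)(\theta'-\tb)+E(z)d^l\|_{M(z)}\Big),
\end{multline}
with constants $L_\D,L_{\mathrm G,k}\ge0$.
They are combined with $V(x_0,z_0)\le\delta_0$ and $h_j(z,v)+c_j\delta\le0$. We drop the index $i$ from quantities that are common to all cells.

\begin{prop}\label{prop:inclusion}
Let the hypotheses of~\cite[Thm.~12]{sasfi} hold.
Suppose that, for some $\sigma>0$, an initial feasible solution and the terminal trajectories satisfy $h_j+c_j\delta\le-\sigma$ for all $j$.
Take any cells with $M_i=M$, $K_i=K$, any $\eps\le\min\{1,\sigma/(1+3\max_jc_j)\}$, and $\Delta$ as in~\eqref{eq:Delta}.
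Then there are $\bvr$, $\mathbf R$ and terminal ingredients satisfying Assumption~\ref{ass:term} for which Problem~\eqref{eq:mpc} is initially feasible with the same horizon.
\end{prop}
\begin{pf}
Set all cell inputs equal to the nominal input, in the plan, the reference and the terminal law.
Choose $\mathbf R$ block diagonal such that $\ell$ then equals the stage cost of~\cite{sasfi}, and keep the terminal cost.
The value $f_\delta(\delta'+3\eps,\cdot)$ is at most the right-hand side of~\eqref{eq:old} at $\delta'\ge0$ whenever $\bigcup_iS^i\subseteq\Theta$.
So if $\delta$ solves~\eqref{eq:delta} and $\delta'$ solves~\eqref{eq:old}, the inequality $\delta\le\delta'+3\eps$ is preserved in time.
It implies~\eqref{eq:tight} by the choice of $\eps$.
Let $\Xf$ contain $(z,\delta,\tb,S)$ if the old terminal set contains some $(z,\delta',\tb,\Theta)$ with $0\le\delta\le\delta'+3\eps$ and $\bigcup_iS^i\subseteq\Theta$.
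The comparison just made shows that Assumption~\ref{ass:term} holds.
The old solution with $\delta_0=\delta_0'+3\eps$ is then feasible by~\eqref{eq:init}. \hfill$\square$
\end{pf}

The margin pays for sampling and switching. It is not needed to remove the Lipschitz constants.

\begin{prop}\label{prop:noL}
In the setting of~\cite{sasfi}, let Assumption~\ref{ass:ccm} hold with $J=1$, and let all $c_j>0$.
Let $\dot z=f(z,v,\tb)$, and let $\delta$ solve~\eqref{eq:old} with $L_\D=L_{\mathrm G,k}=0$ and $\theta\in\Theta$.
If $V(x_0,z_0)\le\delta_0$ and $h_j(z_t,v_t)+c_j\delta_t\le0$ for all $j,t$, then every absolutely continuous solution of~\eqref{eq:sys} with $u=\kappa(x,z_t,v_t)$ satisfies $V(x(t),z_t)\le\delta_t$ and $(x(t),u(t))\in\Z$.
\end{prop}
\begin{pf}
The function $V=V(x(t),z_t)$ is absolutely continuous.
Inequality~\eqref{eq:semi} in the appendix gives $V\dot V\le\mu(1)^\top\dot x-\mu(0)^\top\dot z$ almost everywhere.
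Suppose that $V>\delta$.
By Proposition~\ref{prop:geo}(a), the path $(\gamma,\gamma^{\mathrm u})$ lies in $\Z$ for $s<\delta/V$, where the right-hand side of~\eqref{eq:identity} is at most $-\rho V^2$.
For the other $s$ it is at most $CV^2$, with $C$ uniform on compact time intervals.
As in the proof of~\eqref{eq:key}, we get $\dot V\le\dot\delta+C(V-\delta)$.
Gr\"onwall's inequality for $\max\{V-\delta,0\}$ shows that $V\le\delta$.
If $V>0$, Proposition~\ref{prop:geo}(a) with $\bar s\uparrow1$ gives $(x,u)\in\Z$. If $V=0$, then $(x,u)=(z,v)\in\Z$. \hfill$\square$
\end{pf}

The cell inputs bring a further gain, which needs no common metric and no bound on the size of $\Theta_0$ or $\D$.

\begin{prop}\label{prop:large}
Let Assumption~\ref{ass:ccm} hold.
Let $z$ solve~\eqref{eq:nom} with $z_0=x_0$, with $v$ piecewise constant on the $\Ts$-grid, and with $(z_\tau,v_\tau)=(\zr(\tb),\vr(\tb))$ for $\tau\ge\Tf$.
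Suppose there is $\sigma>0$ such that for all $\tau\ge0$, $\theta'\in\Theta_0$ and $l$, some $u$ satisfies
\[
\fw(z_\tau,u,\theta',d^l)=f(z_\tau,v_\tau,\tb),\quad\max_jh_j(z_\tau,u)\le-\sigma.
\]
Then, for sufficiently fine subdivisions of the cells and of $\Ts$, small $\eps$, $\Delta$ as in~\eqref{eq:Delta}, and suitable $\bvr$, Problem~\eqref{eq:mpc} with $\Xf=\Xs$ is initially feasible, and $\max_\tau\delta_\tau$ can be made arbitrarily small.
\end{prop}
\begin{pf}
On each interval of the refined grid, let $v^{i,l}$ be such an input $u$ for the left endpoint and $\theta'=\vartheta^i$.
Use the values at $\Tf$ as constant references $\vr^{i,l}$.
Subdivision changes neither the metrics nor the $c_{ij}$.
For any $\omega>0$, uniform continuity gives $w_i\le\omega$ and $h_j(z_\tau,v_\tau^{i,l})\le-\sigma/2$ once the subdivisions are fine enough.
With $\delta_0=3\eps$, Condition~\eqref{eq:mpcinit} follows from~\eqref{eq:init}, and $\delta_\tau\le\bar\delta:=3\eps+\omega/\rho$.
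For small $\eps$ and $\omega$, both~\eqref{eq:tight} and~\eqref{eq:mpcterm} hold. \hfill$\square$
\end{pf}

We now show that the remaining mismatch cannot be avoided.
Let all cells share a metric $M$, put $\Theta=\bigcup_iS^i$, and fix a nonempty compact convex set $\U\subset\R^m$.
For a solution $z$ of~\eqref{eq:nom} on $[0,T]$, with $v$ piecewise constant on the $\Ts$-grid, define
\[
w_t^\star:=\max_{\theta'\in\Theta,\,d\in\D}\ \min_{u\in\U}\|\fw(z_t,u,\theta',d)-\dot z_t\|_{M(z_t)}.
\]
Call a tube $\{x\mid V(x,z_t)\le r_t\}$ \emph{invariant under full information} if, from each of its points at each time $t<T$, and for each $\theta'\in\Theta$ and constant $d\in\D$, some measurable input with values in $\U$ keeps the state in the tube until $T$.
This holds whenever any controller with inputs in $\U$ renders the tube robustly invariant.

\begin{thm}\label{thm:lower}
Let Assumption~\ref{ass:ccm} hold with $M_i=M$, let $f$ be affine in $u$, and let $m<n$.
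Consider a tube that is invariant under full information, where $r_t>0$ is Lipschitz and smaller than the injectivity radius of $M$ at $z_t$.\footnote{The injectivity radius is infinite for constant $M$.}
Let $L\ge\rho$ satisfy
\begin{equation}\label{eq:L}
\dot M+\Big\langle M\frac{\partial\fw}{\partial x}\Big\rangle\succeq-2LM
\end{equation}
for all $x$ in the tube and $(u,\theta',d)\in\U\times\Theta\times\D$. Then
\begin{equation}\label{eq:lower}
\dot r_t\ge-Lr_t+w_t^\star\quad\text{for almost all }t.
\end{equation}
Moreover, for every $\sigma>0$ and sufficiently fine subdivisions of the cells and of $\Ts$, there are cell inputs in $\U$ with $\max_iw_{i,t}\le w_t^\star+\sigma$.
The solution of~\eqref{eq:delta} with $\delta_0=r_0+3\eps$ then satisfies
\begin{equation}\label{eq:factor}
\delta_t\le r_t+\Big(\frac L\rho-1\Big)\max_{\tau\le t}r_\tau+\frac\sigma\rho+3\eps.
\end{equation}
\end{thm}
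\begin{pf}
Fix $t<T$, not on the $\Ts$-grid, at which $r$ is differentiable, and let $(\theta',d)$ attain $w_t^\star$.
The set $\mathcal F=\{\fw(z_t,u,\theta',d)-\dot z_t\mid u\in\U\}$ is compact and convex.
There is a vector $\nu$ with $\|\nu\|_{M(z_t)}=1$ and
\[
\nu^\top M(z_t)y\ge w_t^\star\quad\forall y\in\mathcal F.
\]
If $w_t^\star>0$, normalize the point of $\mathcal F$ of least norm.
If $w_t^\star=0$, then $\mathcal F$ lies in a linear subspace of dimension at most $m<n$, and we take a unit normal to it.

Let $\gamma$ be the geodesic with $\gamma(0)=z_t$, $\gs(0)=r_t\nu$, and put $x=\gamma(1)$.
Below the injectivity radius, $V(x,z_t)=r_t$, and $V$ is smooth near $(x,z_t)$ with partial gradients $\mu(1)/r_t$ and $-\mu(0)/r_t$.
Identity~\eqref{eq:identity} holds for any gain, in particular for $K=0$.
With~\eqref{eq:L}, it gives for every $u\in\U$
\[
\big(\mu(1)^\top\fw(x,u,\theta',d)-\mu(0)^\top\dot z_t\big)/r_t\ge-Lr_t+w_t^\star.
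\]
By continuity, uniformly in $u\in\U$, every solution for $(\theta',d)$ that starts at $x$ at time $t$ satisfies
\[
V(x(t+\tau),z_{t+\tau})\ge r_t+\tau(w_t^\star-Lr_t)-o(\tau).
\]
One of these solutions stays in the tube, which proves~\eqref{eq:lower}.

Next, pick a point in each nonempty $S^i$.
On each grid interval, let $v^{i,l}\in\U$ minimize the mismatch for this point and $d^l$ at the left endpoint.
Uniform continuity gives $w_{i,t}\le w_t^\star+\sigma$ for fine subdivisions.
By~\eqref{eq:delta} and~\eqref{eq:lower}, the function $g=\delta-r-3\eps-\sigma/\rho$ satisfies $\dot g\le-\rho g+(L-\rho)r$ and $g_0\le0$.
Integration yields~\eqref{eq:factor}. \hfill$\square$
\end{pf}
The peak radius is thus within the factor $L/\rho$ of the best possible one, up to the offset $\sigma/\rho+3\eps$.
For tubes in a fixed compact set, $L$ does not depend on the horizon.

\subsection{Discussion}\label{sec:disc}
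\textit{Scope of the lower bound}:
Theorem~\ref{thm:lower} compares geodesic balls with the same metric, center and input set.
To be used in Problem~\eqref{eq:mpc}, the cell inputs must also satisfy~\eqref{eq:tight}, which reserves input authority of order $\delta$ for the feedback.
We claim no dominance over tubes whose shape is optimized online~\cite{villanueva,srinivasan}.

\textit{Distinct metrics}:
The rescaling that enforces~\eqref{eq:order} can enlarge the tightening by a factor exponential in the number of distinct metrics.
Subdividing cells causes no such loss.
Unmatched uncertainty still enters the initial tube, so Theorem~\ref{thm:main} does not make every problem feasible.

\textit{Computation}:
Problem~\eqref{eq:mpc} has $n+1$ states, as in~\cite{sasfi}, and $m(1+Jn_\D)$ inputs per stage.
Cells of diameter $\omega$ require $J$ of order $\omega^{-p}$ in general, so fine covers suit models with few parameters.
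Proposition~\ref{prop:inclusion} holds already for $J=1$, and Proposition~\ref{prop:noL} adds no computation.

\textit{Sampling}:
The input is piecewise constant, so the closed loop is well defined even where geodesics are not unique.
It may, however, switch at every sampling instant.
Conditions~\eqref{eq:noise} and~\eqref{eq:Delta} are sufficient and have not been optimized.

\section{Analytical examples}\label{sec:ex}
In the first two examples, all states and the input are constrained to $[-1,1]$, $\D=[-\bar d,\bar d]$ with $\bar d>0$, and both $x_0$ and the setpoint are zero.

\subsubsection*{Benefit of the full contraction rate}
Consider
\[
\dot x_1=(\theta-1)x_1+d,\qquad\dot x_2=u,
\]
with $\Theta_0=[-a,a]$ and $1/2\le a<1$.
If $\bar d>1-a$, no controller is safe, as $\theta=a$ and $d\equiv\bar d$ show.
If $\bar d<1-a$, take $J=1$, $M=I$, $K=[0\ \ {-1}]$ and $\rho=1-a$.
The stationary plan with $\delta=\bar d/(1-a)+3\eps$ is feasible for small $\eps$.
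The proposed scheme thus works up to the exact threshold.

The scheme of~\cite{sasfi} is infeasible for every $\bar d>0$ and every CCM.
At the origin with $d=0$ and $\theta=a$, we have $\dot M=0$ and the closed-loop Jacobian has the eigenvalue $a-1$. Hence $\rho\le1-a$.
The constant $L_{\mathrm G,1}$ of~\cite{sasfi} is here the maximum of $\|\frac{\partial(M^{1/2}G)}{\partial x}M^{-1/2}\|$ on $\Z$, with $G=(x_1,0)^\top$.
At the origin this matrix is similar to $\operatorname{diag}(1,0)$, so $L_{\mathrm G,1}\ge1$.
Some vertex of $\Theta_0$ has distance at least $a$ from $\tb$.
Therefore~\eqref{eq:old} gives $\dot\delta\ge(2a-1)\delta+c$ with a constant $c>0$.
The scaling is unbounded along any terminal trajectory, so no admissible terminal point exists for $\Theta_0$.

\subsubsection*{A system without a common metric}
Let $\Theta_0=[0,1]$, $\dot x_3=u$, and
\[
\begin{bmatrix}\dot x_1\\\dot x_2\end{bmatrix}
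=\underbrace{\begin{bmatrix}-1&2\theta\\-2(1-\theta)&-1\end{bmatrix}}_{A(\theta)}
\begin{bmatrix}x_1\\x_2\end{bmatrix}+\begin{bmatrix}d\\0\end{bmatrix}.
\]
For a common CCM, the upper left $2\times2$ block $P$ of $M(0)^{-1}$ would satisfy $\langle A(\theta)P\rangle\prec0$ for $\theta\in\{0,1\}$.
The two determinants of $\frac12\langle A(\theta)P\rangle$ sum to $-(P_{11}-P_{22})^2-2P_{12}^2\le0$, so this is impossible.
Each $A(\theta)$ is Hurwitz, however, and Proposition~\ref{prop:frozen} applies.
At the origin $w_i=O(\bar d)$, so Problem~\eqref{eq:mpc} with $\Xf=\Xs$ is feasible for small $\bar d$ and $\eps$.

\subsubsection*{Planar quadrotor}
In the quadrotor of~\cite[Sec.~4]{sasfi}, the inverse mass $\theta$ is uncertain by $\pm1\%$.
It enters only through the state-independent input matrix, which can be written as
\[
B(\theta)=B(\theta_0)\Sigma(\theta),\quad
\Sigma(\theta)=I+\frac{\theta-\theta_0}{2\theta_0}\begin{bmatrix}1&1\\1&1\end{bmatrix}.
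\]
Let $\Theta_0\subset(0,\infty)$ be any compact interval.
Suppose $(M,K)$ is a CCM with rate $\rho_0$ for one value $\theta_0$, and that $M$ does not depend on the two actuated states.
Then $\dot M$ and $\partial\fw/\partial x$ are independent of $u$ and $\theta$.
For any $\rho<\rho_0$ and small cells, Assumption~\ref{ass:ccm} holds with $M_i=M$ and $K_i=\Sigma(\vartheta^i)^{-1}K$.
The cell inputs $v^{i,l}=\Sigma(\vartheta^i)^{-1}\Sigma(\tb)v$ give
\[
w_i\le\max_{d\in\D}\|E(z)d\|_{M(z)}+O(\operatorname{diam}\Theta^i).
\]
Before any data are collected, the tube is thus arbitrarily close to the one for a known mass.
The admissible range of masses is limited only by the tightened input constraints.

\section{Conclusion}\label{sec:concl}
With sufficiently fast and accurate sampling, the guarantees of CCM-based RAMPC hold when each parameter value has its own metric.
The tube needs no Lipschitz penalty and only has to cover the uncompensated mismatch.
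If stationary plans are allowed and the limiting one is strictly admissible, the ultimate bound depends on the cell size instead of the size of the parameter set.
The smallest possible tube for distinct metrics, and designs for a prescribed level of measurement noise, remain open.

\appendix
\section{Appendix}
We prove Lemma~\ref{lem:step}.
Below, $C$ and the constants in $O(\cdot)$ depend only on the problem data and on the metrics, gains and rate of Assumption~\ref{ass:ccm}.
The constant $C_0$ is chosen large compared with them.
Abbreviate $\hat x=\hat x(t)$, $z=z_t$, $V=V_i(\hat x,z)$, $W=W_i(\hat x,z)$ and $w=w_{i,t}$.
Let $V_+$ and $W_+$ be the values of $V$ and $W$ at $t+\Delta$, for the same $i$.
\begin{pf}
\textbf{Part I:}
By~\eqref{eq:inv}, $V\le\delta_t$, so~\eqref{eq:tight} gives $h_j(z,v_t^{i,l})+c_{ij}V\le-\eps$.
Proposition~\ref{prop:geo}(a) shows that $(\gamma,\gamma^{\mathrm u})$ lies in $\Z$ and that $h_j(\hat x,u)\le-\eps$.
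In particular, $\gamma$ lies in a fixed compact set, and $V$, $W$ and $\|\gs\|$ are at most $C$.

The function $\fw$ is bounded and Lipschitz on a compact convex set containing the unit neighborhood of $\Z\times\Theta_0\times\D$.
For $\Delta\le1/C$, the solution therefore exists on $[t,t+\Delta]$, and by~\eqref{eq:noise} and~\eqref{eq:nom},
\[
\|x(t')-\hat x\|+\|z_{t'}-z\|\le C\Delta,\quad t'\in[t,t+\Delta].
\]
Hence $h_j(x(t'),u)\le-\eps+C\Delta$ and $V_i(x(t'),z_{t'})\le V+C\Delta$, which proves (a).
The same bound and~\eqref{eq:noise} give $W_+\le W+C\Delta$, while $\Psi\ge e^{-\rho\Delta}W\ge W-C\Delta$.
This proves (c).

\textbf{Part II:}
For $\xi_0,\xi_1\in\R^n$, let $\mathcal E(\xi_0,\xi_1)$ be the energy $\int_0^1\|\tilde\gamma_{\mathrm s}\|_{M_i(\tilde\gamma)}^2\mathrm ds$ of the curve
\[
\tilde\gamma(s)=\gamma(s)+\eta(s),\qquad\eta(s)=(1-s)\xi_0+s\xi_1.
\]
Then $\mathcal E(0,0)=V^2$, and the Hessian of $\mathcal E$ is bounded by $C$ for $\|\xi_0\|,\|\xi_1\|\le1$.
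By~\eqref{eq:geo}, the linear term of $\mathcal E$ at zero is $2\int_0^1\frac{\mathrm d}{\mathrm ds}(\mu^\top\eta)\,\mathrm ds$.
The energy of a curve bounds the squared distance between its endpoints, so
\begin{multline}\label{eq:semi}
V_i(\hat x+\xi_1,z+\xi_0)^2\le V^2+2\mu(1)^\top\xi_1-2\mu(0)^\top\xi_0\\
+C(\|\xi_0\|^2+\|\xi_1\|^2).
\end{multline}
This argument applies to every minimizing geodesic, with $C$ uniform for endpoints in a compact set.

\textbf{Part III:}
Let $\theta\in S^i$. By Part~I and~\eqref{eq:noise}, the actual increments are
\begin{align*}
\xi_1&:=\hat x(t+\Delta)-\hat x\\
&\phantom{:}=\int_t^{t+\Delta}\fw(\hat x,u,\theta,d(t'))\,\mathrm dt'+O(\Delta^2),\\
\xi_0&:=z_{t+\Delta}-z=\Delta f(z,v_t,\tb)+O(\Delta^2).
\end{align*}
The choice of $l$ in~\eqref{eq:feedback} ensures that
\[
\mu(1)^\top\fw(\hat x,u,\theta,d(t'))\le\mu(1)^\top\fw(\hat x,u,\theta,d^l).
\]
Insert this into~\eqref{eq:semi} and apply~\eqref{eq:key} with $v=v_t^{i,l}$, $d=d^l$ and $\zeta=f(z,v_t,\tb)$. The result is
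\[
V_+^2\le V^2+2\Delta(-\rho V^2+Vw)+C\Delta^2.
\]
Concavity of the square root gives $W_+\le W+(V_+^2-V^2)/(2W)$.
Since $W\ge\eps$, $V\le W$ and $V^2/W\ge W-\eps$, we obtain
\[
W_+\le(1-\rho\Delta)W+\Delta(w+\rho\eps)+C\Delta^2/\eps.
\]
On $[t,t+\Delta)$, the planned inputs are constant and all planned state-input pairs of cell $i$ lie in $\Z$.
Thus $w_{i,\cdot}$ is bounded by $C$ and $C$-Lipschitz there, and
\[
\Psi\ge(1-\rho\Delta)W+\Delta(w+2\rho\eps)-C\Delta^2.
\]
Consequently, $\Psi-W_+\ge\Delta(\rho\eps-C\Delta/\eps)$.
This is nonnegative by~\eqref{eq:Delta} for $C_0\ge C/\rho$, which proves (b). \hfill$\square$
\end{pf}
\end{document}
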